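# Minimax Estimation of Integrated Squared Derivatives of a Bounded Density over Isotropic Nikolskii Classes

Claude

*Autonomous unpublished manuscript*

AMS 2020 subject classification: primary 62G05, secondary 62G20, 62C20.

Key words and phrases: Efficiency, integrated squared derivative, minimax rate, nonquadratic estimator, unbounded support, wavelets

**Abstract:** We estimate the integrated squared $m$-th derivative of a bounded density on $\mathbb R^d$ whose smoothness, of order $p$, is measured in $L_r$. No support or moment condition is imposed. The minimax mean squared error is determined up to constant factors for all $m,d,p$ and all $1\le r\le\infty$. The familiar threshold $p=2m+d/4$ for root-$n$ estimation is replaced by an explicit threshold depending on $r$. A single estimator, using no knowledge of $p$, $r$ or the radius of the class, is efficient everywhere above this threshold. For Hölder densities on the line the threshold is $(12m-1+\sqrt{144m^2+104m+17})/8$, whereas quadratic estimators, including kernel estimators with a nonrandom bandwidth, need $p\ge 4m+1/2$.

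## 1. Introduction

Hall and Marron (1987) studied kernel estimators of $\int (f^{(m)})^2$ for a density $f$ satisfying a Hölder condition of order $p$ on the line. For kernels of high order, their Theorem 3.2 bounds the mean squared error by a multiple of $n^{-4(p-m)/(2p+2m+1)}+n^{-1}$, and they conjectured that this is optimal. Bickel and Ritov (1988) obtained the sharp rate $n^{-8(p-m)/(4p+1)}+n^{-1}$ for a Hölder condition with a square integrable envelope. See Donoho and Nussbaum (1990), Birgé and Massart (1995), Efromovich and Low (1996), Laurent (1996, 1997) and Giné and Nickl (2008) for further developments. These sharp results rest on smoothness in $L_2$, assumed directly or implied by a restriction on the support or tails.

Less is known when smoothness is measured in $L_r$ with $r\ne2$. Values $r<2$ allow isolated sharp features, and Cai and Low (2005) treated them for $m=0$ in the Gaussian sequence model. Values $r>2$ allow oscillation far into the tails, and $r=\infty$ corresponds to the assumption of Hall and Marron. Goldenshluger and Lepski (2022a,b) studied the norm $\|f\|_2$ over such classes. For $\int f^2$ over Hölder classes on $\mathbb R^d$ they gave a lower bound and left its sharpness open.

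This paper finds the minimax rate, logarithmic factors included, for bounded densities in every isotropic Nikolskii class, for all derivative orders and dimensions. Section 2 constructs the estimators, which use a pilot sample to choose the resolution locally. Section 3 gives the rates, the efficiency theorem and a lower bound for quadratic estimators. Section 4 relates the results to earlier work. Proofs are collected in the appendix.

## 2. The Estimators

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, and let $m\ge0$ be an integer. Put
$$\theta=\theta(f)=\sum_{|\nu|=m}\frac{m!}{\nu!}\int(\partial^\nu f)^2,\qquad L=(-\nabla^2)^m .$$
For $d=1$ this is $\int (f^{(m)})^2$.

Take an orthonormal tensor product wavelet basis (Daubechies, 1992) whose generators are of class $C^{2m}$ and supported in $[-c_*,c_*]^d$. Write $h_j=2^{-j}$, and let $\Lambda_j$ index the wavelets of level $j\ge0$, with the scaling functions included in $\Lambda_0$. For $\lambda\in\Lambda_j$, the function $\psi_\lambda$ is located at $x_\lambda\in h_j\mathbb Z^d$ and supported in $I_\lambda=x_\lambda+h_j[-c_*,c_*]^d$. Set
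$$\tilde\psi_\lambda=h_j^{2m}L\psi_\lambda,\qquad \beta_\lambda=\int f\psi_\lambda,\qquad\tilde\beta_\lambda=\int f\tilde\psi_\lambda .$$
Under the conditions of Lemma 3.1,
$$\theta=\sum_{j\ge0}h_j^{-2m}\sum_{\lambda\in\Lambda_j}\beta_\lambda\tilde\beta_\lambda. \tag{2.1}$$

Split the data into halves of sizes $n_1$ and $n_2$. Use the second half, the *pilot*, to choose sets $S_j\subset\Lambda_j$, empty for large $j$. From the first half compute
$$T=\frac1{n_1(n_1-1)}\sum_{i\ne i'\le n_1}\ \sum_{j}h_j^{-2m}\sum_{\lambda\in S_j}\psi_\lambda(X_i)\tilde\psi_\lambda(X_{i'}).$$
Only finitely many terms are nonzero. Let $T'$ be the same statistic with the halves exchanged, and put $\hat\theta=(n_1T+n_2T')/n$.

Coarse levels are kept entirely. At finer levels we use two rules.

*Rule $\mathrm M(t)$.* Keep $\lambda$ if $|\hat\beta_\lambda|>t$, where $\hat\beta_\lambda$ is the pilot average of $\psi_\lambda$.

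*Rule $\mathrm D(w,\alpha)$.* Here $w<1$ is a power of two. Partition $\mathbb R^d$ into dyadic cubes $Q$ of side $v=\max(h_j,w)$. Let $Q^*$ consist of the points within sup-norm distance $3c_*v$ of $Q$, and let $\hat a_Q$ be the number of pilot points in $Q^*$ divided by $n_2v^d$. Keep $\lambda$ if the cube containing $x_\lambda$ has $\hat a_Q\le\alpha$.

The first rule retains large coefficients, whose omission would cause bias. The second retains coefficients where the density is low, since these contribute little variance.

## 3. Rates of Convergence

Fix $p>0$, $1\le r\le\infty$ and $M>0$, and let $k=\lfloor p\rfloor+1$. The class $\mathcal F=\mathcal F(p,r,M)$ consists of the densities satisfying
$$\|f\|_\infty\le M,\qquad \|\Delta_u^kf\|_r\le M|u|^p\quad\text{for all }u\in\mathbb R^d,$$
where $\Delta_u^k$ is the $k$-th difference with step $u$. Define
$$R_n=\inf_{\check\theta}\ \sup_{f\in\mathcal F,\ \theta(f)<\infty}E(\check\theta-\theta)^2,$$
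the infimum being over all estimators. Put $s=p+d/2-d/r$ and
$$\sigma=\begin{cases}p/\{2(1-1/r)\},& r\ge2,\\ \max(s,\,pr/2),& r<2,\end{cases}\qquad
\bar p=\begin{cases}p,& r\ge2,\\ \sigma,& r<2.\end{cases}$$
For $r\ge2$ also write $P=2\sigma$ and $\gamma=1-2/r$, so that $P(1+\gamma)=2p$.

Constants in $\lesssim$ and $\asymp$ depend only on $m,d,p,r,M$ and the basis, and $n$ is large. Except in Theorem 3.3, the wavelets are orthogonal to polynomials of degree less than $k$.

For $\lambda\in\Lambda_j$ let $b_\lambda=|\beta_\lambda|+|\tilde\beta_\lambda|$ and $a_\lambda=h_j^{-d}\int_{I_\lambda}f$. The bias and the two components of variance at level $j$ are measured by
$$B_j=h_j^{-2m}\Big\{E\Big(\sum_{\Lambda_j\setminus S_j}|\beta_\lambda\tilde\beta_\lambda|\Big)^2\Big\}^{1/2},$$
$$V_j=n^{-1/2}h_j^{-2m}\Big(E\sum_{S_j}b_\lambda^2a_\lambda\Big)^{1/2},\qquad W_j=n^{-1}h_j^{-2m}\Big(E\sum_{S_j}a_\lambda^2\Big)^{1/2}.$$

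**Lemma 3.1:** *Let $f\in\mathcal F$ and $\sigma>m$. Then (2.1) holds, and:*

(a) *for any choice of $S_j$,*
$$B_j\lesssim h_j^{2\sigma-2m},\qquad V_j\lesssim n^{-1/2}h_j^{\bar p-2m},\qquad W_j\lesssim n^{-1}h_j^{-2m-d/2};$$

(b) $\{E(T-\theta)^2\}^{1/2}\lesssim\sum_j(B_j+V_j+W_j)$;

(c) *if $\bar p>2m$ and $S_j=\Lambda_j$ for $j\le j_0$, then $\int(Lf)^2f\lesssim1$, $E\,Lf(X_1)=\theta$, and*
$$\Big[E\Big(T-\theta-\frac2{n_1}\sum_{i\le n_1}\{Lf(X_i)-\theta\}\Big)^2\Big]^{1/2}\lesssim\sum_j(B_j+W_j)+n^{-1/2}h_{j_0}^{\bar p-2m}.$$

Our main result follows.

**Theorem 3.2:** *If $\sigma\le m$, then $R_n$ is bounded away from zero. If $\sigma>m$, then*
$$R_n\asymp n^{-1}+\rho_n^2,$$
*where $\rho_n$ is as follows.*

(a) *For $r\ge2$,*
$$\rho_n=\max\Big\{n^{-\frac{4(p-m)}{4p+d}},\ \ n^{-(P-2m)\left(\frac1{P+d}+\frac1{2P+d}\right)}\Big\}.$$

(b) *For $r<2$ and $pr\le d/2$,*
$$\rho_n=n^{-4(\sigma-m)/(4\sigma+d)}.$$

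(c) *For $r<2$ and $pr>d/2$,*
$$\rho_n=\begin{cases}n^{-1+(4m+d)/(4s+2d/r)},& sr>2m,\\[2pt] (\log n/n)^{1-r/2}\,\log n,& sr=2m,\\[2pt] (\log n/n)^{2(\sigma-m)/\max(2s,d)},& sr<2m.\end{cases}$$

The rate is attained by $\hat\theta$ with the following tuning. Given $H\ge H_*$, let $h_{j_0}$ and $h_J$ be the smallest dyadic scales that are at least $H$ and $H_*$, respectively. Take $S_j=\Lambda_j$ for $j\le j_0$ and $S_j=\emptyset$ for $j>J$.

* **Case I:** $r=2$, or $r<2$ and $pr\le d/2$. Take $H=H_*=n^{-2/(4\sigma+d)}$.
* **Case II:** $r<2$ and $pr>d/2$. Take $H=n^{-r/(2sr+d)}$ and $H_*=(\log n/n)^{1/\max(2s,d)}$. For $j_0<j\le J$ use $\mathrm M(t_j)$ with $t_j=A\{(j-j_0)/n\}^{1/2}$, where $A$ is a large constant.
* **Case III:** $r>2$. Take $H=(n\rho_n)^{-2/(4m+d)}$ and $H_*=\rho_n^{1/(P-2m)}$. For $j_0<j\le J$ use $\mathrm D(w,\alpha_j)$, where $w\asymp n^{-1/(P+d)}$ and
$$\alpha_j=(h_j/H)^{4m+d}\,2^{-\eta\min(j-j_0,\,J-j)},\qquad \eta=\frac{\gamma P}{4(2P+d)}.$$

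The second exponent in (a) equals $1/2$ when $P$ equals
$$P_*=\tfrac18\Big(12m-d+\sqrt{144m^2+104md+17d^2}\Big),$$
the positive root of $4P^2+(d-12m)P-d(8m+d)$. Substitution shows that $2m<P_*<3m+d/2$. Define
$$p_0(r)=\max\Big\{2m+\frac d4,\ \ 2m+\frac d{2r},\ \ \Big(1-\frac1r\Big)P_*\Big\}.$$

Above this threshold the class need not be known. Let $\hat\theta_*$ be the estimator built from wavelets orthogonal to polynomials of degree at most $3m+d$, with
$$w\asymp n^{-1/(P_*+d)},\qquad \alpha_j=nh_j^{4m+d}(\log n)^{-4}.$$
If $\alpha_j\ge1$, take $S_j=\Lambda_j$. Otherwise let $S_j$ be the union of the following two sets, each omitted when its condition fails:

* the set kept by $\mathrm D(w,\alpha_j)$, provided $\alpha_j\ge n^{-P_*/(P_*+d)}$;
* the set kept by $\mathrm M(n^{-1/2}\log n)$, provided $nh_j^d\ge\log n$.

This construction depends only on $n$, $m$ and $d$.

**Theorem 3.3:** *Let $1\le r\le\infty$ and $M>0$.*

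(a) *If $p>p_0(r)$, then uniformly over $\mathcal F(p,r,M)$,*
$$E\Big[\hat\theta_*-\theta-\frac2n\sum_{i=1}^n\{Lf(X_i)-\theta\}\Big]^2=o(n^{-1}),$$
*and hence*
$$E(\hat\theta_*-\theta)^2=4\Big\{\int(Lf)^2f-\theta^2\Big\}n^{-1}+o(n^{-1}).$$

(b) *If $p<p_0(r)$, then $nR_n\to\infty$.*

The constant in (a) is the usual information bound; see Bickel and Ritov (1988) and Laurent (1996).

Now take $d=1$ and $p=\ell+a$, with $\ell$ an integer and $0<a\le1$. Let $\mathcal H$ be the class of densities satisfying the smoothness assumption of Hall and Marron, $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le M|x-y|^a$ for all real $x,y$.

**Corollary 3.4:** *Over $\mathcal H$, the minimax mean squared error is bounded away from zero if $p\le2m$. If $p>2m$ it has exact order*
$$n^{-1}+n^{-\frac{2(p-2m)(3p+2)}{(p+1)(2p+1)}}.$$
*The estimator $\hat\theta_*$ is efficient when $p>P_*$, and the rate $n^{-1}$ is unattainable when $p<P_*$.*

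For $m=0,1,2$ these thresholds are about $0.390$, $3.410$ and $6.413$.

Finally, call an estimator *quadratic* if it has the form $\{n(n-1)\}^{-1}\sum_{i\ne i'}K_n(X_i,X_{i'})$, where $K_n$ is nonrandom, symmetric, and in $L_2(f\otimes f)$ for each $f$ in the class.

**Proposition 3.5:** *If $\sigma>m$, every quadratic estimator has maximal mean squared error $\gtrsim n^{-8(\sigma-m)/(4\sigma+d)}$ over $\mathcal F$. The same holds over $\mathcal H$, with $\sigma=p/2$.*

## 4. Discussion

**Remark 4.1:** Suppose $m<\sigma<2m+d/4$. The bound of Proposition 3.5 exceeds $R_n$ by a power of $n$ whenever $r>2$, because then $\sigma<p$. It also does so whenever $r<2$ and $pr>d/2$, because then $4s+2d/r>4\sigma+d>2\max(2s,d)$. Thus in these ranges Theorem 3.2 improves on every quadratic estimator, whatever its kernel.

**Remark 4.2:** Corollary 3.4 answers the question in Remark 4.2 of Hall and Marron (1987) for the class in which it was posed: the minimax exponent is not the conjectured one. For $m\ge1$ their bounds also need an integrability condition in order to hold uniformly, since Proposition 3.5 rules out the rate $n^{-1}$ for their estimators over $\mathcal H$ when $p<4m+1/2$. For $m=2$, the case needed for plug-in bandwidths, $\hat\theta_*$ lowers this requirement from $p\ge8.5$ to $p>P_*\approx6.413$.

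**Remark 4.3:** For $m=0$ and isotropic Hölder classes, the lower bound of Goldenshluger and Lepski (2022a, Section 3.6) on root mean squared error is $n^{-2p/(p+d)}+n^{-1/2}$. Theorem 3.2(a) shows that it is not sharp for any $p<P_*=(\sqrt{17}-1)d/8$. The reason is a masking effect. A density may contain many bumps that each receive about one observation and so cannot be located. The close pairs of observations that they produce hide the pairs produced by oscillation in regions of much lower density.

**Remark 4.4:** Several ingredients come from earlier work. Thresholds that grow with the level, sparse mixtures for this type of functional, the threshold $1/(2r)$ for $m=0$, and the suboptimality of quadratic rules for $r<2$ are due to Cai and Low (2005) in the Gaussian sequence model. Their Theorem 5 is the Gaussian forerunner of Theorem 3.3. The chi-squared method for mixtures is Ingster's; see Ingster and Suslina (2003). Sparse and tail zones are familiar in density estimation (Donoho et al., 1996; Juditsky and Lambert-Lacroix, 2004), as is smoothing less where the density is low (Patschkowski and Rohde, 2016). Jiao et al. (2015) use pilot counts to select a regime when estimating functionals of discrete distributions.

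**Remark 4.5:** For $p\le p_0(r)$ we do not identify the asymptotic constant, and the estimators of Theorem 3.2 use the parameters of the class. Efromovich and Low (1996) showed that adaptation below the threshold has a cost even for compactly supported densities.

## Appendix

We write $h$ for $h_j$ when the level is clear. The cubes $I_\lambda$ of one level have bounded overlap, so
$$a_\lambda\lesssim1,\qquad \sum_{\Lambda_j}a_\lambda\lesssim h^{-d}.\tag{A.1}$$

**Proof of Lemma 3.1:** Let $\|b\|_q$ be the $\ell_q$ norm over $\Lambda_j$. Then
$$\|b\|_1\lesssim h^{-d/2},\qquad\|b\|_\infty\lesssim h^{d/2},\qquad\|b\|_r\lesssim h^s.\tag{A.2}$$
The first two bounds follow from $\int f=1$ and $f\le M$, and they imply the third for $j=0$. For $j\ge1$, both $\psi_\lambda$ and $\tilde\psi_\lambda$ annihilate polynomials of degree less than $k$. Hence $b_\lambda\lesssim h^{d/2-d/r}e_\lambda$, where $e_\lambda$ is the $L_r(I_\lambda)$ distance from $f$ to these polynomials. Whitney's inequality in its summed form (see DeVore and Popov, 1988) gives $\|e\|_r\lesssim\sup_{|u|\le h}\|\Delta_u^kf\|_r\lesssim h^p$. This proves (A.2).

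For $r\ge2$, interpolation between $\ell_1$ and $\ell_r$ gives $\|b\|_2^2\lesssim h^P$. For $r<2$ we have both $\|b\|_2\le\|b\|_r\lesssim h^s$ and $\|b\|_2^2\le\|b\|_\infty^{2-r}\|b\|_r^r\lesssim h^{pr}$. Thus $\|b\|_2^2\lesssim h^{2\sigma}$ in all cases. Moreover
$$\sum_{\Lambda_j}b_\lambda^2a_\lambda\lesssim h^{2\bar p}.\tag{A.3}$$
For $r\le2$ this follows from $a_\lambda\lesssim1$. For $r>2$, Hölder's inequality and (A.1) bound the sum by $\|b\|_r^2\|a\|_{1/\gamma}\lesssim h^{2s-d\gamma}=h^{2p}$. Part (a) follows.

Level $j$ of the wavelet series of $f$ has Sobolev norm of order $m$ at most a multiple of $h^{\sigma-m}$. The series therefore converges in that norm, and integrating by parts term by term gives (2.1).

Condition on the pilot. The level $j$ part of $T$ is a U-statistic with mean $h^{-2m}\sum_{S_j}\beta_\lambda\tilde\beta_\lambda$. In its Hoeffding decomposition, the linear part is the centred sample mean of
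$$G_j(S_j)=h^{-2m}\sum_{S_j}(\tilde\beta_\lambda\psi_\lambda+\beta_\lambda\tilde\psi_\lambda).$$
Bounded overlap gives $\int G_j(S_j)^2f\lesssim h^{-4m}\sum_{S_j}b_\lambda^2a_\lambda$. The squared kernel is at most a multiple of $h^{-4m-2d}\sum_{S_j}1_{I_\lambda\times I_\lambda}$, so the degenerate part has second moment $\lesssim n^{-2}h^{-4m}\sum_{S_j}a_\lambda^2$. Minkowski's inequality now gives (b).

Let $\bar p>2m$. Level $j$ of each of the series $\sum\beta_\lambda L\psi_\lambda$ and $\sum(\int fL\psi_\lambda)\psi_\lambda$ has norm $\lesssim h^{\bar p-2m}$ in $L_{\max(r,2)}$. Both series therefore converge in that space, and in $L_2(f)$. The first converges to the distribution $Lf$, and the second is the wavelet expansion of $Lf$. Thus $\sum_jG_j(\Lambda_j)=2Lf$, whose mean is $2\theta$ by (2.1). By (A.3), the omitted part $\sum_{j>j_0}G_j(\Lambda_j\setminus S_j)$ has $L_2(f)$ norm $\lesssim h_{j_0}^{\bar p-2m}$. This proves (c). ∎

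The next two lemmas describe the selection rules.

**Lemma A.1:** *Let $S_j$ be given by $\mathrm M(t)$ with $t\ge n^{-1/2}$. Then*
$$E\sum_{S_j}a_\lambda^2\lesssim h^{-d}\exp\Big(-\frac{c\,nt^2}{1+h^{-d/2}t}\Big)+\sum_{\Lambda_j:\,|\beta_\lambda|>t/2}a_\lambda^2 \tag{A.4}$$
*for a constant $c>0$. If $r<2$, then also $B_j\lesssim h^{sr-2m}t^{2-r}$.*

**Proof:** We have $\operatorname{var}\hat\beta_\lambda\lesssim n^{-1}$ and $|\psi_\lambda|\lesssim h^{-d/2}$. Bernstein's inequality for the event $|\hat\beta_\lambda-\beta_\lambda|>t/2$, together with (A.1), gives (A.4).

If $|\beta_\lambda|\ge2t$, Chebyshev's inequality gives $\mathbb P(\lambda\notin S_j)\lesssim(n\beta_\lambda^2)^{-1}$. So for every $\lambda$,
$$|\beta_\lambda|\,\mathbb P(\lambda\notin S_j)^{1/2}\lesssim\min(|\beta_\lambda|,t)\le|\beta_\lambda|^{r-1}t^{2-r}.$$
Minkowski's inequality yields $B_j\lesssim h^{-2m}t^{2-r}\|b\|_r^r$, and (A.2) applies. ∎

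**Lemma A.2:** *Let $S_j$ be given by $\mathrm D(w,\alpha)$ with $(nw^d)^{-1}\lesssim\alpha\le1$. Put*
$$\bar B_j=h^{2p-2m}\alpha^{-\gamma},\qquad\bar W_j=n^{-1}h^{-2m-d/2}\alpha^{1/2}.$$

(a) *If $r\ge2$ and $w^P\lesssim\alpha$, then $B_j\lesssim\bar B_j$ and $W_j\lesssim\bar W_j$. If in addition $r>2$, then $V_j^2\lesssim\bar B_j\bar W_j$.*

(b) *If $r<2$ and $w^{pr}\lesssim\alpha^{1-\tau}$ for a fixed $\tau\in[0,2-r]$ with $\tau<pr/d$, then $W_j\lesssim\bar W_j$.*

**Proof:** Since $\sum_Q\hat a_Q\lesssim v^{-d}$, every pilot sample causes $\lesssim h^{-d}/\alpha$ indices to be discarded. For $r\ge2$, Hölder's inequality and (A.2) show that any set of this cardinality satisfies
$$\sum b_\lambda^2\lesssim h^{2s}(h^{-d}/\alpha)^\gamma=h^{2p}\alpha^{-\gamma}.\tag{A.5}$$
This gives $B_j\lesssim\bar B_j$.

Let $\bar a_Q=E\hat a_Q$, so that $\sum_Q\bar a_Q\lesssim v^{-d}$. When $\bar a_Q\ge2\alpha$, Chebyshev's inequality bounds $\mathbb P(\hat a_Q\le\alpha)$ by $4/(n_2v^d\bar a_Q)$. Hence, for every $Q$,
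$$\mathbb P(\hat a_Q\le\alpha)\lesssim\min(1,\alpha/\bar a_Q).\tag{A.6}$$
If $h\ge w$, then $a_\lambda\le\bar a_Q$ for $x_\lambda\in Q$, and (A.6) gives $E\sum_{S_j}a_\lambda^2\lesssim h^{-d}\alpha$.

Suppose $h<w$, and let $Q'$ be the $c_*w$-neighbourhood of $Q$. Write $h_\mu$ for the scale of a wavelet $\psi_\mu$, and write $\mu\sim Q$ if $h_\mu\le w$ and $I_\mu$ meets $Q'$. Then $I_\mu\subset Q^*$, and each $\mu$ is related to boundedly many $Q$. On $Q'$, the projection of $f$ onto the scaling functions of scale $w$ is $\lesssim\bar a_Q$ in absolute value. Therefore
$$h^d\sum_{x_\lambda\in Q}a_\lambda^2\lesssim\int_{Q'}f^2\lesssim w^d\bar a_Q^2+\sum_{\mu\sim Q}\beta_\mu^2 .$$
Multiplying by (A.6) and summing over $Q$, we obtain
$$h^dE\sum_{S_j}a_\lambda^2\lesssim\alpha+\sum_Q\sum_{\mu\sim Q}\beta_\mu^2\min(1,\alpha/\bar a_Q).$$
For $r\ge2$ the double sum is $\lesssim w^P\lesssim\alpha$. For $r<2$, use $|\beta_\mu|\lesssim h_\mu^{d/2}\min\{1,(w/h_\mu)^d\bar a_Q\}$ and $\tau\le2-r\le1$ to get
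$$\beta_\mu^2\min(1,\alpha/\bar a_Q)\lesssim|\beta_\mu|^r\,h_\mu^{d(2-r)/2}\,(w/h_\mu)^{d\tau}\alpha^\tau .$$
By (A.2), the double sum is then
$$\lesssim\sum_{h_i\le w}h_i^{pr-d\tau}w^{d\tau}\alpha^\tau\lesssim w^{pr}\alpha^\tau\lesssim\alpha .$$
This proves both bounds on $W_j$.

Finally let $r>2$, and write
$$\sum_{S_j}b_\lambda^2a_\lambda\le\sum_{a_\lambda\le\alpha}b_\lambda^2a_\lambda+\Big(\sum_{a_\lambda>\alpha}b_\lambda^2\Big)\Big(\sum_{S_j}a_\lambda^2\Big)^{1/2}.$$
By Hölder's inequality and (A.1), the first term is $\lesssim h^{2s}(\alpha^{1/\gamma-1}h^{-d})^\gamma=h^{2p}\alpha^{1-\gamma}$. There are $\lesssim h^{-d}/\alpha$ indices with $a_\lambda>\alpha$, so by (A.5) the second term has mean $\lesssim h^{2p}\alpha^{-\gamma}(h^{-d}\alpha)^{1/2}$. This bound dominates the first, and gives $V_j^2\lesssim\bar B_j\bar W_j$. ∎

**Proof of Theorem 3.2, upper bounds:** Write $\rho=\rho_n$. It suffices to bound the sum in Lemma 3.1(b). By Lemma 3.1(a),
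$$\sum_{j\le j_0}W_j\lesssim n^{-1}H^{-2m-d/2},\qquad\sum_{j>J}B_j\lesssim H_*^{2\sigma-2m}.\tag{A.7}$$
In Cases I and III both bounds equal $\rho$. In these cases we also have $H^{2\bar p+d/2}\le n^{-1}$. So $\sum_{j\le j_0}V_j\lesssim n^{-1/2}$ if $\bar p>2m$, and otherwise
$$\sum_{j\le j_0}V_j\lesssim n^{-1/2}H^{\bar p-2m}\log n\le\rho H^{d/4}\log n\lesssim\rho .$$
This completes Case I.

*Case III.* Put $w_0=n^{-1/(P+d)}$ and $h_T=w_0n^{-1/(2P+d)}$. The second term defining $\rho$ is $h_T^{P-2m}$, so $H_*\ge h_T$ and
$$(H_*/H)^{4m+d}=n^2H_*^{2P+d}\ge n^2h_T^{2P+d}=w_0^P=(nw_0^d)^{-1}.$$
If the second term gives the maximum in $\rho$, equality holds here, so $H_*\le H$. If the first does, then $H^{P-2m}\ge H^{2p-2m}=\rho$, and again $H_*\le H$. Since $\eta<1$, we get $w_0^P\le\alpha_j\le1$ for $j_0<j\le J$. Thus Lemma A.2(a) applies.

We have $\bar W_j=\rho\,2^{-\eta\min(j-j_0,J-j)/2}$, and these terms sum to $O(\rho)$. Also $\bar B_j\le g(h_j)2^{\eta(j-j_0)}$, where $g(h)=h^{2p-2m}(h/H)^{-\gamma(4m+d)}$. At the two endpoints,
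$$g(H)=H^{2p-2m}\le\rho,\qquad g(H_*)=\rho\,(n^2H_*^{P+d})^{-\gamma}\le\rho\,n^{-\gamma P/(2P+d)}=\rho\,n^{-4\eta}.$$
Since $H/H_*\le h_T^{-1}\le n^{2/d}$, the last quantity is at most $\rho(H_*/H)^{2\eta}$. As $g$ is a power function, $g(h)\le\rho(h/H)^{2\eta}$ on all of $[H_*,H]$. Hence $\sum\bar B_j\lesssim\rho$. Finally $V_j\lesssim\bar B_j+\bar W_j$, which completes this case.

*Case II.* The condition $pr>d/2$ gives $s>0$ and $r/(2sr+d)<1/\max(2s,d)$. Hence $J-j_0\asymp\log n$. For $j\le J$ we have
$$h_j^{2s}\gtrsim\log n/n,\qquad h_j^d\gtrsim\log n/n.\tag{A.8}$$
Put $u_j=h_j^{sr-2m}\{(1+j-j_0)/n\}^{1-r/2}$ for $j_0\le j\le J$. Then
$$u_{j_0}\asymp n^{-1}H^{-2m-d/2},\qquad u_J\asymp H_*^{2\sigma-2m},\qquad\sum_{j=j_0}^Ju_j\asymp\rho .$$
Indeed, the sum has the order of $u_{j_0}$, of $u_J\log n$, or of $u_J$, according as $sr$ is greater than, equal to, or less than $2m$. So both terms of (A.7) are $O(\rho)$.

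For $j_0<j\le J$, Lemma A.1 gives $B_j\lesssim u_j$. By (A.8), $h_j^{-d/2}t_j\lesssim A$. The exponential in (A.4) is therefore at most $e^{-c'A(j-j_0)}$, with $c'$ independent of $A\ge1$. For large $A$, its contribution to $W_j$ is $\lesssim2^{-(j-j_0)}u_{j_0}$. The number $k_j$ of indices with $|\beta_\lambda|>t_j/2$ is an integer and is $\lesssim h_j^{sr}t_j^{-r}$. These indices contribute at most a multiple of
$$n^{-1}h_j^{-2m}k_j^{1/2}\le h_j^{-2m}t_j^2k_j\lesssim u_j .$$

It remains to sum the bounds $v_j=n^{-1/2}h_j^{\sigma-2m}$ on $V_j$. For $j_0\le j\le J$, the inequality $\sigma\ge s$ and (A.8) give
$$v_j\le h_j^{sr-2m}\,n^{-1/2}h_j^{-s(r-1)}\lesssim u_j .$$
The sum of $v_j$ over $j<j_0$ is $O(n^{-1/2})$ if $\sigma>2m$, and $O(v_{j_0})$ if $\sigma<2m$. If $\sigma=2m$, all the $v_j$ are equal and $j_0\lesssim J-j_0$, so this sum is again $O(\rho)$. ∎

**Proof of Theorem 3.2, lower bounds:** Fix smooth functions $\phi$ and $\chi\not\equiv0$ supported in $(0,1)^d$, with
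$$0\le\phi\le1,\qquad \phi=1\text{ on }[\tfrac14,\tfrac34]^d,\qquad|\chi|\le1,\qquad\int\chi=0 .$$
For a cube $C$, let $\phi_C$ and $\chi_C$ be their copies on $C$, with the height unchanged.

Let $g$ be a combination of copies of one of these functions on disjoint cubes of side $h$, with coefficients $c_i$. Suppose that
$$\max|c_i|\lesssim\varepsilon,\qquad h^{d/r}\|(c_i)\|_r\lesssim\varepsilon h^p.\tag{A.9}$$
Then $\|\partial^\nu g\|_r\lesssim\varepsilon h^{p-|\nu|}$ for $|\nu|\le k$, so that
$$\|\Delta_u^kg\|_r\lesssim\varepsilon h^p\min(1,|u|/h)^k\le\varepsilon|u|^p.$$
Because $k>p$, the bound $O(\varepsilon|u|^p)$ persists when such functions are summed over distinct dyadic scales.

In particular, $\phi_C/\int\phi_C$ lies in $\mathcal F(p,r,M/2)$ when $C$ is large enough. Fix one such density $f_0$, equal to a constant $c_0>0$ on $[0,1]^d$. Below, $\varepsilon$ is a sufficiently small constant.

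We use the following fact. Suppose a prior on $\mathcal F$ has $\theta\equiv\theta(f)+\delta$ for some $f\in\mathcal F$, and its mixture law for the sample has chi-squared divergence $D$ from the law under $f$. By the Cauchy–Schwarz inequality, the two means of any estimator differ by at most $D^{1/2}$ times its standard deviation under $f$. Hence
$$R_n\ge\delta^2/(2+D^{1/2})^2.\tag{A.10}$$

*Step 1: the parametric term.* Let $f_1$ be a translate of $f_0$ with disjoint support. Then $\theta\{(1-t)f_0+tf_1\}=\{(1-t)^2+t^2\}\theta(f_0)$. Comparing $t=1/4$ with $t=1/4+n^{-1/2}$ in (A.10) gives $R_n\gtrsim n^{-1}$.

*Step 2: perturbations on the unit cube.* For finitely many levels $j$, take $N_j$ dyadic cubes of side $h_j$ in $[0,1]^d$, all disjoint. From those of level $j$, form $k_j\le N_j$ groups of $\lfloor N_j/k_j\rfloor$ cubes each. Independently in each group, choose one cube $C$ uniformly and add $\pm t_j\chi_C$ to $f_0$, with a random sign. The resulting density $f_0+g$ lies in $\mathcal F$ provided
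$$t_j\lesssim\varepsilon,\qquad t_j(k_jh_j^d)^{1/r}\lesssim\varepsilon h_j^p .$$
Its functional exceeds $\theta(f_0)$ by $\delta=\theta(\chi)\sum_jk_jt_j^2h_j^{d-2m}$. If $g'$ is an independent copy of $g$, then
$$1+D=E\Big(1+c_0^{-1}\!\int gg'\Big)^n\le\exp\Big[\sum_j\frac{2k_j^2}{N_j}\big\{\cosh(nt_j^2h_j^d/c_0)-1\big\}\Big].\tag{A.11}$$
Here we used that $g$ and $g'$ choose the same cube in a given group with probability at most $2k_j/N_j$.

The following choices satisfy the two constraints and keep (A.11) bounded. The first three use a single level, with $N=h^{-d}$.

(i) For $r\ge2$, take $h\asymp n^{-2/(4p+d)}$, $t=\varepsilon h^p$ and $N$ groups. Then $\delta\asymp n^{-4(p-m)/(4p+d)}$.

(ii) For $r\le2$, take $t=\varepsilon\min(1,h^{p-d/r})$ and $\lceil h^{pr-d}\rceil$ groups. Then $\delta\asymp h^{2\sigma-2m}$. Provided $nt^2h^d\lesssim1$, the exponent in (A.11) is $\lesssim n^2h^{4\sigma+d}$. If $pr\le d/2$, the choice $h\asymp n^{-2/(4\sigma+d)}$ gives part (b). If $\sigma\le m$, taking $h$ sufficiently small for each $n$ gives $R_n\gtrsim1$.

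(iii) In Case II, take $h=h_{j_0}$, $t=\varepsilon(nh^d)^{-1/2}$ and $\lceil h^{-d/2}\rceil$ groups. Then $\delta\asymp u_{j_0}$, which settles the case $sr>2m$.

(iv) In Case II with $sr\le2m$, use all levels $(j_0+J)/2\le j\le J$. Give each level its own dyadic subcube of volume $\asymp1/\log n$, so that $N_j\asymp h_j^{-d}/\log n$. Put
$$t_j=\varepsilon\Big(\frac{\log n}{nh_j^d}\Big)^{1/2},\qquad k_j=\big\lceil h_j^{sr}(n/\log n)^{r/2}\big\rceil .$$
By (A.8), rounding does not change the order of $k_j$, and the two constraints hold. Further,
$$k_j^2/N_j\lesssim(h_j/H)^{2sr+d}\log n\le n^{-c}$$
for some $c>0$ independent of $\varepsilon$. The hyperbolic cosine is at most $n^{\varepsilon^2/c_0}$, so $D\to0$ for small $\varepsilon$. Finally, $\delta$ has the order of the sum of $u_j$ over these levels, which is $\rho_n$.

*Step 3: the tail term, $r\ge2$.* Choose dyadic scales $w\asymp n^{-1/(P+d)}$ and $h\asymp wn^{-1/(2P+d)}$, and put $q=(h/w)^P$. Take $N=\lceil(\varepsilon h^Pw^d)^{-1}\rceil$ disjoint dyadic cubes $Q$ of side $w$. The central part of each, where $\phi_Q=1$, consists of $K=(w/2h)^d$ cubes $C$ of side $h$.

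Define a random function $g\ge0$, independently on each $Q$. With probability $q$, call $Q$ *high* and put $g=\varepsilon w^P\phi_Q$ there. Otherwise put
$$g=\varepsilon h^P\phi_Q\ \text{ under prior 0},\qquad g=\varepsilon h^P\Big(\phi_Q+\sum_C\zeta_C\chi_C\Big)\ \text{ under prior 1},$$
where the $\zeta_C$ are independent random signs. Let $f=g/\int g$.

The number $Z$ of high cubes is binomial with mean $Nq\asymp n$. Let $\mathcal E$ be the event $|Z-Nq|\le A_0(Nq)^{1/2}$, which has probability at least $1-A_0^{-2}$. Always
$$\int g=\varepsilon w^d\{Zw^P+(N-Z)h^P\}\int\phi\ \ge\int\phi .$$
On $\mathcal E$, the high cubes have total volume at most $4(\varepsilon w^P)^{-1}$, and the others at most $2(\varepsilon h^P)^{-1}$. Since $P(1-1/r)=p$, each of the three components of $g$ satisfies (A.9), with $\varepsilon^{1-1/r}$ in place of $\varepsilon$. Thus $f\in\mathcal F$ on $\mathcal E$ once $\varepsilon$ is fixed and small.

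Under prior 0,
$$\theta(g)=\varepsilon^2\theta(\phi)w^{d-2m}\{Zw^{2P}+(N-Z)h^{2P}\}.$$
On $\mathcal E$, both $Z$ and $N-Z$ are within a factor $1+O(n^{-1/2})$ of their means. Hence $\theta(f)=\theta^\circ+O(n^{-1/2}w^{P-2m})$ for a nonrandom $\theta^\circ$. Under prior 1 the cross terms vanish, and $\theta(f)$ has the additional term
$$\frac{\varepsilon^2\theta(\chi)(N-Z)Kh^{2P+d-2m}}{(\int g)^2}\asymp h^{P-2m}.$$
Since $(P-2m)/(2P+d)<1/2$, we have $n^{-1/2}w^{P-2m}=o(h^{P-2m})$. On $\mathcal E$, the values of $\theta$ under the two priors therefore lie on opposite sides of an interval of length $\delta\asymp h^{P-2m}$.

Now observe a Poisson process of intensity $n'g$, where $n'=2n/\int\phi$. Under either prior, its restrictions to the cubes $Q$ are independent. Write $\Pi_y$ for the Poisson law with intensity $y$. On a given cube put
$$z=n'\varepsilon w^P\phi_Q,\qquad y_\zeta=n'\varepsilon h^P\sum_C\zeta_C\chi_C,\qquad \bar\Pi=E_\zeta\Pi_{qz+y_\zeta},$$
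and note that $\int z\asymp1$. The two laws on this cube are
$$q\Pi_z+(1-q)\Pi_{qz}\qquad\text{and}\qquad q\Pi_z+(1-q)\bar\Pi .$$
The first is at least $q\Pi_z$. The chi-squared divergence of the second from the first is therefore at most $q^{-1}\int(d\bar\Pi-d\Pi_{qz})^2/d\Pi_z$.

For intensities $y,y'$ that vanish where $z$ does,
$$\int\frac{d\Pi_y\,d\Pi_{y'}}{d\Pi_z}=\exp\int\frac{(y-z)(y'-z)}{z}.$$
Also $\int y_\zeta=0$, and $\int y_\zeta y_{\zeta'}/z=x\sum_C\zeta_C\zeta'_C$ with $x\asymp q^2(h/w)^d$. The bound on the divergence thus equals
$$q^{-1}e^{(1-q)^2\int z}\{(\cosh x)^K-1\}\lesssim q^{-1}Kx^2\lesssim q^3(h/w)^d .$$
Multiplying by $N\asymp n/q$ gives $n(h/w)^{2P+d}\asymp1$. The product laws therefore have bounded chi-squared divergence. Consequently, the two error probabilities of any test between them sum to at least some $c_1>0$, which does not depend on $A_0$.

Given $g$, the process consists of independent draws from $f$, and their number is Poisson with mean at least $2n$. Apply any estimator to $n$ of them, chosen at random, and compare the result with the midpoint of the separating interval. The sum of the error probabilities of this test is at most
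$$2A_0^{-2}+o(1)+8\delta^{-2}\sup_{\mathcal F}E(\check\theta-\theta)^2 .$$
Taking $A_0$ large gives $R_n\gtrsim h^{2(P-2m)}$. For $P>2m$ this is the second term in (a). For $P\le2m$ it gives $R_n\gtrsim1$. ∎

**Proof of Theorem 3.3:** (a) By Marchaud's inequality (DeVore and Lorentz, 1993), the order $p$ may be decreased at the cost of increasing $M$. We may therefore assume $p_0(r)<p<3m+d+1$, so that the basis has enough vanishing moments. The inequality $p>p_0(r)$ implies $\sigma>m$ and $\bar p>2m$.

Let $j_0$ be the last level with $\alpha_j\ge1$, so that $h_{j_0}^{4m+d}\asymp(\log n)^4/n$. Apply Lemma 3.1(c) to $T$ and $T'$. It then suffices to show that $\sum_j(B_j+W_j)=o(n^{-1/2})$ uniformly. For a union of selected sets, $W_j$ is at most the sum of the two separate values, and $B_j$ is at most the smaller of them.

*The terms $W_j$.* Levels $j\le j_0$ contribute $O\{n^{-1/2}(\log n)^{-2}\}$.

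For rule M, the exponential in (A.4) is at most $\exp\{-c'(\log n)^{3/2}\}$, which is negligible. By (A.1) and (A.3), the other term in (A.4) is $\lesssim t^{-2}\sum b_\lambda^2a_\lambda\lesssim nh^{2\bar p}$. The resulting contribution is $O(n^{-1/2}h_{j_0}^{\bar p-2m})=o(n^{-1/2})$.

Rule D is used at $O(\log n)$ levels, each with $\bar W_j=n^{-1/2}(\log n)^{-2}$ and $\alpha_j\gtrsim w^{P_*}\asymp(nw^d)^{-1}$. So we need only check the hypotheses of Lemma A.2. For $r\ge2$ they hold because $P>P_*$. For $r<2$, take $\tau=\min\{2-r,\,P_*/(P_*+d)\}$. Since $P_*<3m+d/2$,
$$pr>2m+d/2>dP_*/(P_*+d),$$
and also $pr>(r-1)P_*$ by the definition of $p_0(r)$. Hence $\tau<pr/d$ and $pr\ge(1-\tau)P_*$, which gives $w^{pr}\lesssim\alpha_j^{1-\tau}$.

*The terms $B_j$ for $r<2$.* The inequality $p>2m+d/(2r)$ is equivalent to $sr-2m>(r-1)(4m+d)/2$. By Lemma A.1, the levels at which rule M is used contribute
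$$\lesssim h_{j_0}^{sr-2m}n^{r/2-1}\log n=o(n^{-1/2}).$$
Finer levels contribute $\lesssim(\log n/n)^{(pr-2m)/d}=o(n^{-1/2})$, by Lemma 3.1(a) and $2\sigma\ge pr$.

*The terms $B_j$ for $r\ge2$.* Let $h_*=n^{-1/(P_*+d)-1/(2P_*+d)}$. Then $h_*^{P_*-2m}=n^{-1/2}$ and $nh_*^{4m+d}\asymp w^{P_*}$. So the finest scale at which rule D is used is $h_*$, up to a logarithmic factor.

The bound $\bar B_j$ is a multiple of a power of $h_j$, so it is largest at one end of this range of levels. Up to logarithmic factors, its values at the two ends are
$$n^{-(2p-2m)/(4m+d)}\qquad\text{and}\qquad h_*^{2p-2m}w^{-\gamma P_*}\lesssim h_*^{P-2m}.$$
Finer levels contribute $h_*^{P-2m}$, again up to logarithms. Since $p>2m+d/4$ and $P>P_*$, all these quantities are smaller than $n^{-1/2}$ by a power of $n$. This proves (a).

(b) We may assume $\sigma>m$. For $r\ge2$, the inequality $p<p_0(r)$ means that $p<2m+d/4$ or $P<P_*$. One of the exponents in Theorem 3.2(a) is then less than $1/2$.

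For $r<2$ we have $p_0(r)=2m+d/(2r)$. If $pr\le d/2$, then $\sigma=pr/2<2m+d/4$, and the exponent in Theorem 3.2(b) is less than $1/2$. If $pr>d/2$, then $\rho_n\gtrsim u_{j_0}\asymp n^{-1+(4m+d)/(4s+2d/r)}$, and $4s+2d/r<2(4m+d)$. In each case $n\rho_n^2\to\infty$. ∎

**Proof of Corollary 3.4:** Let $f\in\mathcal H$, and let $\kappa$ be a bounded, compactly supported kernel of order greater than $p$. Then $|f-\kappa*f|\lesssim M$ and $|\kappa*f|\le\|\kappa\|_\infty$, so $f$ is bounded. Also $\|\Delta_u^{\ell+1}f\|_\infty\le M|u|^p$. Hence $\mathcal H\subset\mathcal F(p,\infty,M')$ for some $M'$.

Conversely, every density used in the lower bounds for $r=\infty$ is a sum of at most three components satisfying (A.9). The derivative bounds following (A.9) place it in $\mathcal H$ when $\varepsilon$ is small. So Theorems 3.2 and 3.3 apply to $\mathcal H$, with $P=p$.

It remains to discard the first term in Theorem 3.2(a). It is at most $n^{-1/2}$ unless $p<2m+1/4$. For $2m<p<2m+1/4$, its exponent exceeds $2(p-2m)/(p+1)$, which in turn exceeds the exponent of the second term. The same comparison shows that $p_0(\infty)=P_*$ when $d=1$. ∎

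**Proof of Proposition 3.5:** Let $R$ be the maximal risk, and take a dyadic $h\asymp n^{-2/(4\sigma+d)}$. We choose a base density that is constant on a union of dyadic unit cubes, and let $\mathcal C$ be the family of their dyadic subcubes of side $h$. We then add $\pm t\chi_C$, with independent signs, on $k'$ members of $\mathcal C$ chosen uniformly at random.

For $r\le2$, use $f_0$ and the unit cube, with $t$ and the number $k'$ of bumps as in (ii) above. For $r>2$, use $\phi_{C_0}/\int\phi_{C_0}$, where $C_0$ is a dyadic cube of volume $\asymp(\varepsilon h^P)^{-1}$. In that case let $\mathcal C$ fill the central part of $C_0$, take $k'=|\mathcal C|$, and let $t$ be the height of the density there. By (A.9) all these densities lie in $\mathcal F$, or in $\mathcal H$ where appropriate. The perturbation increases $\theta$ by
$$\delta=k't^2h^{d-2m}\theta(\chi)\asymp h^{2\sigma-2m}.$$

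Put $K_C=\iint K_n(x,y)\chi_C(x)\chi_C(y)\,dx\,dy$. Averaged over the perturbation, the mean of the estimator increases by $k't^2$ times the average of $K_C$ over $\mathcal C$. So either $R\ge\delta^2/16$, or this average is at least $h^{d-2m}\theta(\chi)/2$.

In the second case, the same lower bound holds for the average over the subcubes of some unit cube. Translate $f_0$ so that it equals $c_0$ on that cube, and let $\bar K_n$ be the degenerate part of $K_n$ under this density. Since $\int\chi_C=0$, replacing $K_n$ by $\bar K_n$ does not change $K_C$. Hence $K_C^2\le h^{2d}\iint_{C\times C}\bar K_n^2$. Summing over the $h^{-d}$ subcubes, we find that the variance of the estimator is at least a multiple of
$$n^{-2}h^{-2d}\sum_CK_C^2\gtrsim n^{-2}h^{-4m-d}\asymp\delta^2 .$$
In either case $R\gtrsim\delta^2\asymp n^{-8(\sigma-m)/(4\sigma+d)}$. ∎
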